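# Neutralizing Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gasarch and Lee showed that a separation $\mathcal J-\mathcal I\neq\emptyset$ between standard inference types persists when the learners may ask questions, provided that there are no anomalies and the query language is reducible to $[\mathrm{Succ},<]^2$. We weaken both provisos. Our lifting lemma holds for a strictly larger class of languages. This class contains every decidable weak second order language, and every decidable first order language with $<$ that has finite VC dimension or defines arbitrarily sparse sets. The type $\mathcal I$ may always have anomalies, and so may $\mathcal J$ when the separation is witnessed by a class of sets. In particular, the anomaly hierarchies for query inference in these languages are strict. We also show that inclusions do not lift. Although $[3,6]\mathrm{EX}_0=[1,2]\mathrm{EX}_0$,

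$$[3,6]\mathrm{QEX}_0([\mathrm{Succ}])-[1,2]\mathrm{QEX}_0([\mathrm{Succ},<]^2)\neq\emptyset .$$

*Key words:* Inductive Inference, Queries, Anomalies, Decidable Theories

## 1 Introduction

A scientist who can consult an expert ("Will this quantity ever return to zero?") is usually better off than one who can only take measurements. Can the expert also make up for other handicaps, such as a smaller team or a lower tolerance for error? Query inference [13] makes this question precise. The learner seeks a program for a computable function, and may ask questions about the function in a logical language $L$.

The lifting lemma of Gasarch and Lee [11, Theorem 8.9] says that often the expert cannot. It gives

$$\mathcal J-\mathcal I\neq\emptyset\ \Rightarrow\ \mathcal J-\mathrm Q\mathcal I(L)\neq\emptyset$$

when $L$ is reducible to $[\mathrm{Succ},<]^2$ and both types are invariant under a certain coding operator. They verify invariance for the standard types without anomalies. They ask whether the lemma extends to all decidable languages, whether it extends to anomalies, and whether inclusions lift as well. We give positive partial answers to the first two questions and a negative answer to the third.

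Their operator codes values by lengths of blocks, so one wrong value shifts everything after it. We instead fix a set outside infinitely many free positions, in such a way that each query depends on only finitely many of the free bits. We call this a *neutral cube*. On such a cube queries are worth no more than data, and one wrong bit remains one wrong bit. Most of our work goes into finding neutral cubes without using automata.

There is related work in both learning theory and logic. The limits of $[+,<]$ were studied by Gasarch, Pleszkoch and Solovay [12] and by Stephan [20]. Reductions are due to Gasarch and Hird [9], and queries with teams and anomalies appear in [10]. On the logical side the closest work is Soprunov's [19], on proper decidable expansions of decidable structures with $<$. We owe to it the ideas of forcing inside a decidable structure and of bounding the ranks of definable trees. We need a uniform family of expansions with independent bits, and we do not rely on the results of [19]. Other borrowed ideas are credited where they are used.

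Section 2 gives the definitions and Section 3 lists the results. Sections 4 to 6 construct neutral cubes. Section 7 proves the lifting lemma, Section 8 treats inclusions, and Section 9 states what remains open.

## 2 Notations and Definitions

### 2.1 Standard Notations

DEC is the class of computable functions, and $\varphi_e$ is the partial function computed by program $e$. We identify subsets of $\mathbb N$ with their characteristic functions and with infinite binary words. For a tuple, $\bar w\le u$ means that every entry is at most $u$.

A program *errs* at $x$ if it diverges or gives the wrong value there. An $\mathrm{EX}^a_c$ learner converges, after at most $c$ mindchanges, to a program with at most $a$ errors. For a $\mathrm{BC}^a$ learner, almost all conjectures have at most $a$ errors. Here $a,c\in\mathbb N\cup\{*\}$, where $*$ means finitely many. We omit $a=0$ and $c=*$. The prefix $[m,n]$ denotes a team of $n$ learners of which at least $m$ succeed on each function.

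The *standard types* are $[m,n]\mathrm{EX}^a_c$ and $[m,n]\mathrm{BC}^a$. In $\mathrm Q\mathcal I(L)$ the learners ask queries in $L$. They can obtain the data by asking, so $\mathcal I\subseteq\mathrm Q\mathcal I(L)$. A class is in $\mathrm{QAN}_0(L)$ if one algorithm, given any query and the values of any member of the class, halts with the correct answer.

### 2.2 Query Languages

A query language has equality, numerals, symbols for some computable functions and relations, and a symbol for the unknown function. A *base formula* does not use the last symbol. *Definable* means definable by a base formula, and $L$ is *decidable* if the truth of base sentences is decidable. Our unknown functions will be sets, so we write queries with a unary predicate $P$ applied to variables or numerals.

A *weak second order* language also has variables and names for finite sets. The superscript in $[\mathrm{Succ},<]^2$ indicates quantification over all sets.

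A *gauge* is a nondecreasing function $g$ with $g(n)>n$ for all $n$. A set is *$g$-sparse* if $y>g(x)$ for all members $x<y$.

**Definition 2.1**

a) A first order or weak second order language *codes finite sets* if, for some infinite definable set $E$, the instances of one base formula are exactly the finite subsets of $E$.

b) A first order language is *uniformly finite* if from a base formula $\theta(\bar x,z)$ one can compute a bound on the sizes of the finite sets of the form $\{z:\theta(\bar x,z)\}$.

c) A language is *ordered* if it is first order and defines $<$. An ordered language is *spacious* if for each definable gauge $g$ there is an infinite definable $g$-sparse set.

d) A language has *finite VC dimension* if for each base formula $\theta(\bar y,\bar z)$ there is a bound on the sizes of the sets shattered by its instances $\theta(\bar y,\cdot)$.

Every weak second order language codes finite sets. So does every first order extension of $[\times]$, with $E$ the set of primes. Let $\mathrm{POW}_2$ be the set of powers of two. A first order extension of $[+,<,\mathrm{POW}_2]$ whose definable functions are linearly bounded is spacious, since it defines each set $\{2^{kn}:n\in\mathbb N\}$.

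### 2.3 Reductions and Cubes

Following [9], $L$ is *reducible* to $L'$ if there are an infinite computable set $E$, a computable bijection $\pi:E\to\mathbb N$, and a computable translation $\psi\mapsto\psi'$ of queries with $\psi(A)\Leftrightarrow\psi'(\pi(A))$ for all $A\subseteq E$.

**Definition 2.2** A *neutral cube* for $L$ is a pair $(B,S)$ of disjoint computable sets, with $S$ infinite, that has the following property. From each query $\psi$ one can compute a finite set $F\subseteq S$ and a table that gives $\psi(B\cup Y)$ in terms of $Y\cap F$, for all $Y\subseteq S$.

If $L$ is reducible to $L'$ and $(B,S)$ is a neutral cube for $L'$, then $(\pi^{-1}(B),\pi^{-1}(S))$ is one for $L$.

We use the theorems of Büchi and McNaughton in the following form.

**Fact 2.3** (see [21]) From a formula of $[\mathrm{Succ},<]^2$ with free set variables one can compute a deterministic Muller automaton that accepts exactly the tuples of sets satisfying it. Consequently one can compute an equivalent weak second order formula.

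## 3 Technical Summary

### 3.1 Which Languages Have Neutral Cubes?

A language has a neutral cube if it is reducible to a decidable language that

1) codes finite sets (Theorem 4.1), or
2) is uniformly finite (Theorem 4.1), or
3) is spacious (Theorem 6.2), or
4) is ordered and has finite VC dimension (Theorem 6.6).

This covers all languages reducible to $[\mathrm{Succ},<]^2$ (Corollary 4.2) and some that are not (Example 4.3).

### 3.2 Lifting Separations

Let $L$ be any of these languages, and let $\mathcal I,\mathcal J$ be standard types with $\mathcal J-\mathcal I\ne\emptyset$. Suppose that $\mathcal J$ allows no anomalies, or that the separation is witnessed by a class of sets. Our main result (Theorem 7.2) is that

$$(\mathcal J\cap\mathrm{QAN}_0(L))-\mathrm Q\mathcal I(L)\neq\emptyset .$$

In particular $\mathrm{QEX}^a(L)\subset\mathrm{QEX}^{a+1}(L)$ and $\mathrm{QBC}^a(L)\subset\mathrm{QBC}^{a+1}(L)$ for all $a\in\mathbb N$, and these inclusions are proper.

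### 3.3 Lifting Subset Relations

The inclusion $[3,6]\mathrm{EX}_0\subseteq[1,2]\mathrm{EX}_0$ fails for query inference in each of $[\mathrm{Succ}]$, $[<]$ and $[\mathrm{Succ},<]^2$ (Corollary 8.3).

## 4 Cubes from Forcing

We use Cohen forcing in Feferman's form [7]. The uniformly finite case is an effective counterpart of the generic predicates of Chatzidakis and Pillay [4].

**Theorem 4.1** A decidable language that codes finite sets or is uniformly finite has a neutral cube.

**Proof:** Take $E$ from Definition 2.1 in the first case, and $E=\mathbb N$ in the second. A *condition* is a finite consistent set of literals $P(n)$ and $\neg P(n)$ with $n\in E$. Define forcing as follows.

- $p$ forces an atomic base sentence iff it is true, and forces $P(n)$ iff $P(n)\in p$.
- $p$ forces a disjunction iff it forces a disjunct, and forces an existential sentence iff it forces an instance.
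- $p$ forces $\neg\psi$ iff no condition containing $p$ forces $\psi$.

Forcing persists under extension. Say that $p$ *decides* $\psi$ if it forces $\psi$ or $\neg\psi$. Suppose that $A\subseteq E$ and that every sentence is decided by a condition true of $A$. Then, by induction on sentences, $\psi(A)$ holds iff some condition true of $A$ forces $\psi$.

*The forcing relation is decidable.* If $L$ codes finite sets, then base formulas can quantify over conditions. The clauses above therefore translate "$p$ forces $\psi$" into a base sentence.

Suppose instead that $L$ is uniformly finite. Then "there are infinitely many" is effectively expressible, for tuples as well as numbers. For each $\psi(\bar x)$ we compute a number $k$ and a definable family $H_{\bar x}$ of conditions of size at most $k$, such that $p$ forces $\psi(\bar x)$ iff $p$ contains a member of $H_{\bar x}$. Only negation needs an argument.

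Negate all the literals in each member of $H_{\bar x}$, and call the resulting sets *edges*. Then $p$ forces $\neg\psi(\bar x)$ iff $p$ meets every edge. For $l=k,\dots,1$, and within this for $j=l-1,\dots,0$, do the following: whenever a $j$-element set lies in infinitely many remaining edges of size $l$, replace those edges by that set.

At that moment each $(j+1)$-element set lies in only finitely many edges of size $l$. So a finite set meets all the replaced edges iff it meets their replacement. At the end finitely many edges remain, and they are definable from $\bar x$. Hence they mention at most $k'$ numbers, for a bound $k'$ that we can compute. The conditions of size at most $k'$ that meet every edge form the required family for $\neg\psi$.

*Construction of the cube.* List all sentences as $\psi_0,\psi_1,\dots$. At stage $n$ we have a condition $p$ and reserved points $s_0,\dots,s_{n-1}\in E$ that $p$ does not mention. For each of the $2^n$ assignments $w$ to these points in turn, find $q\supseteq p\cup w$ deciding $\psi_n$, record the decision, and replace $p$ by $q-w$. Then reserve a new unmentioned point $s_n\in E$. Finally, if $n\in E$ is neither mentioned nor reserved, add $\neg P(n)$ to $p$.

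Let $B$ be the set of $n$ such that $P(n)$ is ever put into $p$, and let $S=\{s_0,s_1,\dots\}$. Membership of $n$ in these sets is settled by stage $n$. For every $Y\subseteq S$, each sentence is decided by a condition true of $B\cup Y$. So the recorded tables are correct. ■

**Corollary 4.2** Every decidable language $[\mathrm{Succ},<,R_1,\dots,R_k]^2$ with unary predicates $R_i$ has a neutral cube. So does every language reducible to $[\mathrm{Succ},<]^2$.

**Proof:** By Fact 2.3 the first language is reducible to its weak second order version. That version is decidable because finiteness is expressible in the full language. ■

**Example 4.3** Let $R$ be a computable copy of the generic ternary relation, that is, the Fraïssé limit of all finite ternary relations. The language $[R]$ has effective quantifier elimination, and a finite definable set is contained in the set of parameters and numerals used to define it. So $[R]$ is decidable and uniformly finite, and it has a neutral cube.

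Every binary relation on a finite set $A$ is the restriction of $R(\cdot,\cdot,c)$ for some $c$. Hence one query says, of finite $A$, that $|A|$ is a square. A reduction to $[\mathrm{Succ},<]^2$ would make $\{1^{n^2}0^\omega:n\in\mathbb N\}$ an $\omega$-regular language, which it is not. So $[R]$ is not covered by [11].

## 5 Trees in Ordered Languages

In this section and the next, $L$ is decidable and ordered.

**Definition 5.1** A *tree* is a nonempty family of finite sets, called *nodes*, that is closed under initial segments and consists of the instances of one base formula. A *child* of a node $s$ is a node $s\cup\{a\}$ with $a$ above all elements of $s$. Every node has *rank* at least $0$. A node has rank at least $r+1$ if it has infinitely many children of rank at least $r$. The language $L$ is *deep* if in some tree $\emptyset$ has infinite rank, meaning rank at least $r$ for every $r$. Otherwise $L$ is *shallow*.

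### 5.1 Deep Languages

**Lemma 5.2** If $L$ is deep, then it codes finite sets.

**Proof:** Fix a tree in which $\emptyset$ has infinite rank. We first show that its finite ranks are bounded. Suppose not. Then every finite rank occurs, because a node of rank $r+1$ has a child of rank $r$.

Given $N\ge1$, choose $n_0$ such that nodes of ranks $0,\dots,N$ occur inside $[0,n_0]$. Choose a gauge $h$ such that, for each node $s\subseteq[0,n]$ and each $r<N$:

- if $s$ has rank greater than $r$, then it has a child of rank at least $r$ whose new point is in $(n,h(n)]$;
- otherwise it has no child of rank at least $r$ whose new point exceeds $h(n)$.

Extending two nodes alternately, we obtain nodes $A=\{a_1,\dots,a_N\}$ and $A'=\{a'_1,\dots,a'_N\}$ with $a_1\ge h(n_0)$, $a'_i\ge h(a_i)$ and $a_{i+1}\ge h(a'_i)$.

The *slot* of $a\in A$ is the interval $(a,a']$, where $a'$ is the next element of $A'$. A node *names* the set of those $a\in A$ whose slots it meets. A node $s\subseteq[0,n_0]$ *accepts* $V\subseteq A$ if some node consists of $s$ together with exactly one point from the slot of each $a\in V$.

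Then $s$ accepts $V$ iff its rank is at least $|V|$. For one direction, add the points in order using the first property of $h$. For the other, remove them in reverse order using the second. In particular every subset of $A$ is named. Write $V\approx W$ if the same nodes inside $[0,n_0]$ accept $V$ and $W$. Then $V\approx W$ iff $|V|=|W|$.

These notions are given by base formulas in the parameters $n_0,A,A'$, and the formulas do not depend on $N$. Call arbitrary parameters *good* if the following base conditions hold.

- The named sets include $\emptyset$ and are closed under adding an element of $A$.
- $V\approx W$ iff both sets are empty, or both are nonempty and $V-\{\max V\}\approx W-\{\max W\}$.

Since $A$ is finite, for good parameters all subsets of $A$ are named and $\approx$ is equality of size. We have shown that good parameters exist with $|A|$ arbitrarily large.

For good parameters, identify $A$ with $\{0,\dots,|A|-1\}$. Comparing lengths of intervals defines addition. Quantifying over subsets then defines the multiples of a positive number $y$. Finally, $z=xy$ iff $z$ is such a multiple and exactly $x$ multiples lie below it. So for each Diophantine equation we can write a base sentence saying that, for some good parameters, the equation has a solution with all intermediate values below $|A|$. This sentence is true iff the equation is solvable. Solvability is undecidable [16], which contradicts the decidability of $L$.

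Hence the finite ranks are bounded. The set $T$ of nodes of infinite rank is therefore definable, and each of its members has infinitely many children in $T$. Take a definable gauge $g$ such that each member of $T$ inside $[0,n]$ has a child in $T$ with new point in $(n,g(n)]$.

Starting from $\emptyset$, repeatedly pass from $s$ to the child in $T$ with the least new point above $g(\max s)$, where $\max\emptyset=0$. The nodes reached are those all of whose steps obey this rule. So their union $E$ is definable, infinite and $g$-sparse. As $t$ ranges over the nodes, the sets $\{e\in E:t\cap(e,g(e)]\neq\emptyset\}$ are exactly the finite subsets of $E$. ■

### 5.2 Shallow Languages

A *chain* of length $N$ is a sequence $u_1<c_1\le u_2<c_2\le\dots\le u_N<c_N$. It is a *$g$-chain* if $c_i>g(u_i)$ for all $i$.

**Lemma 5.3** Let $\chi$ be a definable set of chains of length $N$. If $\chi$ contains a $g$-chain for every definable gauge $g$, then

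$$\exists u_1\,\exists^\infty c_1\cdots\exists u_N\,\exists^\infty c_N\ \chi. \tag{1}$$

**Proof:** Let $\chi_i$ be (1) with the first $2i$ quantifiers removed. Consider the sets $\{c:\chi_i(u_1,c_1,\dots,u_i,c)\}$ with $1\le i\le N$ and $u_1,c_1,\dots,u_i\le n$. Let $g(n)$ be the least number above $n$ that bounds all the finite ones. On a $g$-chain, $\chi_i$ implies $\chi_{i-1}$. Hence $\chi_0$ holds. ■

**Lemma 5.4** Let $L$ be shallow. For each definable family of finite sets there are $N$ and a definable gauge $g$ such that no member has $N$ pairs of consecutive elements $u<c$ with $c>g(u)$.

**Proof:** Otherwise (1) holds for every $N$, where $\chi$ says that some member has each $u_i,c_i$ as consecutive elements. Use (1) twice, choosing witnesses in the order

$$u_1,u'_1,c_1,u_2,c'_1,u'_2,c_2,\dots,c_N,c'_N,$$

with each $c_i$ and $c'_i$ above all earlier choices. Let $G,G'$ be the two members so obtained. Between $c_1$ and $c_N$ their elements alternate in blocks, those of $G$ lying in $[c_i,u_{i+1}]$ and those of $G'$ in $[c'_i,u'_{i+1}]$. So $\{c_1,\dots,c_N\}$ is an initial segment of

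$$\{z\in G: z=c_1,\text{ or } z>c_1\text{ and the predecessor of $z$ in $G\cup G'$ is in }G'\}.$$

The initial segments of these sets, over all $G,G',c_1$, form one tree. Make every choice other than the $c_i$ as small as possible. Each $c_i$ still has infinitely many possible values, given the earlier ones. Thus $\emptyset$ has rank at least $N$ for every $N$, a contradiction. ■

The next lemma says that a fixed parameter $\bar x$, however large, can send small arguments to very large values on only boundedly many disjoint intervals.

**Lemma 5.5** Let $L$ be shallow and let $t(\bar x,\bar w)$ be a definable function. There are $N$ and a definable gauge $g$ such that for no $\bar x$ is there a $g$-chain of length $N$ in which each $c_i$ equals $t(\bar x,\bar w_i)$ for some $\bar w_i\le u_i$.

**Proof:** Let $m$ be the length of $\bar w$. Given $\bar x$, let $b(z)$ be the least $u$ such that $z=t(\bar x,\bar w)$ for some $\bar w\le u$, or $\infty$ if there is none. At most $(u+1)^m$ numbers $z$ have $b(z)\le u$. For $b(v)<\infty$ put

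$$R(\bar x,v)=\{z: b(z)\le b(z')\text{ for all $z'$ between $z$ and $v$ inclusive}\}.$$

This is a definable family of finite sets. Let $M$ and $h$ be the number and gauge that Lemma 5.4 gives for it.

Suppose the lemma fails. By Lemma 5.3 there are $\bar x$ and a chain of length $2^{2M+1}$ with $b(c_j)\le u_j$ for all $j$, in which each $c_j$ is as large as we wish in terms of $u_j$. Choose $c_j$ so that $[u_j,c_j)$ contains more than $(u_j+1)^m$ disjoint intervals of the form $[y,h(y)]$. Call the $2^{2M+1}-1$ intervals $[c_j,c_{j+1})$ *blocks*.

Start with the run of all blocks. Pick a point minimizing $b$ on the current run, delete its block, and keep the longer of the two remaining runs. We can pick $2M+1$ points in this way. Let $v=c_i$ lie in the run from which the last point was picked. Each picked point minimizes $b$ on an interval containing $v$. So $R=R(\bar x,v)$ meets $2M+1$ blocks.

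Now let $z\in R\cap[u_j,c_j)$. If $j\le i$, then $b(z)\le b(c_j)\le u_j$. If $j>i$, then $b(z)\le b(v)\le u_j$. So $R$ has at most $(u_j+1)^m$ points in $[u_j,c_j)$, and every block contains an interval $[y,h(y)]$ disjoint from $R$.

Taking every second block met by $R$ gives $M+1$ points of $R$ separated by such intervals. Hence $R$ has $M$ pairs of consecutive elements $u<c$ with $c>h(u)$, a contradiction. ■

## 6 Cubes for Ordered Languages

Whenever a lemma provides numbers and definable objects whose required properties are base sentences, we can find them by search, since $L$ is decidable. This applies to Lemmas 5.5, 6.3 and 6.4, and to the sparse sets used below.

### 6.1 Spacious Languages

In a spacious language, each infinite definable set $X$ has an infinite definable $g$-sparse subset for every definable gauge $g$. Indeed, let $\nu(n)$ be the least element of $X$ above $n$, and take the image under $\nu$ of a $(g\circ\nu)$-sparse set.

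A *restriction* is a pair $(D,X)$ of disjoint definable sets with $X$ infinite. It *admits* the sets $D\cup Y$ with $Y\subseteq X$. One restriction *refines* another if every set it admits is admitted by the other. A formula is *local* if it is a Boolean combination of base formulas and formulas $P(t(\bar x))$ with $t$ definable.

The next lemma is modeled on the restriction method for circuits [1,8]. Sparseness takes the place of randomness.

**Lemma 6.1** Let $L$ be shallow and spacious. From a formula $\psi(\bar x)$ and a restriction one can compute a refinement and a local formula that is equivalent to $\psi$, for all $\bar x$, on all sets admitted by the refinement.

**Proof:** Equivalences persist under refinement, so only the existential quantifier needs attention. Given $\exists y$ followed by a local formula, pass to disjunctive normal form, name the arguments of $P$, and split according to their order and equalities. We obtain a disjunction of formulas

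$$\exists z_1<\dots<z_k\ \Big[\theta(\bar x,\bar z)\wedge\bigwedge_{i\le k}P(z_i)=\epsilon_i\Big], \tag{2}$$

where $\theta$ is a base formula and $\epsilon_i\in\{0,1\}$. We treat (2) by induction on its *width* $k$. Width $0$ is trivial.

Let $(D,X)$ be the restriction. For witnesses with $z_i\notin X$, the $i$th literal is equivalent to a base formula, so these witnesses contribute a formula of width $k-1$. We may therefore assume that $\theta$ implies that $\bar z$ is an increasing tuple from $X$.

Write $\bar z=(\bar w,z)$. Let $t(\bar x,\bar w,u)$ be the least $z>u$ with $\theta(\bar x,\bar w,z)$, or $0$ if there is none. Apply Lemma 5.5, with $(\bar w,u)$ as the small arguments, to get $N$ and $g$. Choose an infinite definable $g$-sparse set $X'\subseteq X$. Refine the restriction by giving every point of $X-X'$ the value $\epsilon_k$. The tuples satisfying $\theta$ are of three kinds.

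1) *Some entry of $\bar w$ is outside $X'$.* As before, these contribute formulas of width $k-1$.

2) *$\theta(\bar x,\bar w,z')$ holds for some $z'\notin X'$.* Such a $z'$ satisfies the last literal. So these contribute $\exists\bar w\,[(\exists z'\notin X')\,\theta(\bar x,\bar w,z')\wedge\bigwedge_{i<k}P(w_i)=\epsilon_i]$, which has width $k-1$.

3) *All other tuples.* Let $C(\bar x)\subseteq X'$ be the set of their last entries. Suppose that $(\bar w,c)$ is such a tuple and that $c$ has a predecessor $u$ in $X'$. Then $\bar w\le u$, $c=t(\bar x,\bar w,u)$ and $c>g(u)$. By Lemma 5.5, $|C(\bar x)|\le N$. Take definable functions $t_1,\dots,t_N$ of $\bar x$ whose values cover $C(\bar x)$. These tuples are accounted for by
$$\bigvee_{j\le N}\Big[P(t_j(\bar x))=\epsilon_k\wedge\exists\bar w\Big(\theta(\bar x,\bar w,t_j(\bar x))\wedge\bigwedge_{i<k}P(w_i)=\epsilon_i\Big)\Big].$$

On admitted sets each of these formulas implies (2), and each witness for (2) makes one of them true. Apply the induction hypothesis to the finitely many formulas of width $k-1$ in turn. ■

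**Theorem 6.2** Every decidable spacious language has a neutral cube.

**Proof:** If $L$ is deep, use Lemma 5.2 and Theorem 4.1. Otherwise list the queries as $\psi_0,\psi_1,\dots$ and start with the restriction $(\emptyset,\mathbb N)$.

At stage $n$ we have a restriction $(D,X)$ and reserved points $s_0,\dots,s_{n-1}$ outside $D\cup X$. For each subset $F$ of the reserved points, apply Lemma 6.1 to the sentence $\psi_n(P\cup F)$. The resulting local sentence examines finitely many points. Remove these from $X$ and record the truth value, which is now constant. After treating every $F$, reserve $s_n=\min X$ and remove it from $X$.

Let $B$ be the union of the sets $D$, and let $S=\{s_0,s_1,\dots\}$. Both are settled up to $s_n$ at stage $n$, so they are computable. The value recorded for $F=Y\cap\{s_0,\dots,s_{n-1}\}$ is $\psi_n(B\cup Y)$. ■

### 6.2 Languages of Finite VC Dimension

Now let $L$ have finite VC dimension. Then $L$ does not code finite sets, so it is shallow by Lemma 5.2. We make $P$ itself sparse, following the ideas of Semenov [17] and of Baldwin and Benedikt [2].

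A *constraint* is a pair $(X,g)$, where $g$ is a definable gauge and $X$ is an infinite definable set with $\min X>g(0)$. It *admits* the infinite $g$-sparse subsets of $X$. We *strengthen* it by shrinking $X$ and increasing $g$. When $g$ increases we tacitly drop the elements of $X$ up to $g(0)$.

The first lemma is the argument of MacDowell and Specker [15], using only the order.

**Lemma 6.3** Given a base formula $\chi(z_1,\dots,z_k)$, any constraint can be strengthened to some $(X,g)$ such that $\chi$ is constant on the increasing $g$-sparse tuples from $X$.

**Proof:** The case $k\le1$ is clear. Otherwise write $\chi(\bar y,z)$, and order the tuples $\bar y$ by their maximum and then lexicographically. Let $\alpha_z$ be the resulting sequence of truth values $\chi(\bar y,z)$. For each length, take the lexicographically least word that is a prefix of $\alpha_z$ for infinitely many $z\in X$. These words are the prefixes of one sequence $\alpha$. It is definable, since a prefix can be named by a pair $(z,\bar y)$.

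If $\alpha_z=\alpha$ for infinitely many $z\in X$, keep just those $z$. Otherwise discard them, and keep each remaining $z$ that agrees with $\alpha$ for longer than all smaller remaining ones do. Either way we get an infinite definable set on which each $\chi(\bar y,\cdot)$ has an eventual value $\chi^*(\bar y)$. Increase $g$ so that this value is taken above $g(n)$ whenever $\bar y\le n$, and apply induction to $\chi^*$. ■

**Lemma 6.4** Given a base formula $\theta(\bar x,\bar w,z)$, any constraint can be strengthened to some $(X,g)$ for which there are definable functions $t_1(\bar x),\dots,t_N(\bar x)$ with the following property. If $\bar w\le u$, if $z,z'\in X$ satisfy $g(u)<z\le z'$, and if no $t_j(\bar x)$ lies in $[u,z']$, then $\theta(\bar x,\bar w,z)\Leftrightarrow\theta(\bar x,\bar w,z')$.

**Proof:** Choose $d$ such that the sets $\theta(\bar x,\bar w,\cdot)$ shatter no $d$ points. Apply Lemma 6.3 to each of the $2^d$ formulas saying that a given pattern is realized on $z_1,\dots,z_d$. We get $(X,g_0)$ such that one pattern is omitted on all increasing $g_0$-sparse $d$-tuples from $X$. Hence no $\theta(\bar x,\bar w,\cdot)$ alternates along $2d$ such points.

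Put $e_1=\min X$. Let $e_{j+1}$ be the least element of $X$ above $g_0(e_j)$ at which $\theta(\bar x,\bar w,\cdot)$ differs from its value at $e_j$. There are fewer than $2d$ terms. Each is a definable function of $(\bar x,\bar w)$, taken to be $0$ where it does not exist. Apply Lemma 5.5 to each of these functions, let $g_1$ be the maximum of the gauges, and put $g=g_0\circ g_1$.

Call $[u,z']$ *bad* for $\bar x$ if $z'\in X$ and the equivalence fails for some $\bar w\le u$ and some $z\in X$ with $g(u)<z\le z'$. In that case the last term $e_j\le z'$ satisfies $g_0(e_j)\ge z$, so $e_j>g_1(u)$. By Lemma 5.5, the number of pairwise disjoint bad intervals is at most some $N$ independent of $\bar x$.

Let $t_1(\bar x)$ be the least right endpoint of a bad interval. Let $t_{j+1}(\bar x)$ be the least right endpoint of a bad interval lying above $t_j(\bar x)$. This process stops within $N$ steps, and we set unused values to $0$. Every bad interval contains one of these points. ■

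Let $P^+(v)$ be the least element of $P$ above $v$. Let $P^-(v)$ be the greatest element of $P$ below $v$, or $0$ if there is none. A *term* is built from variables by definable functions, $P^+$ and $P^-$. A formula is *simple* if it is obtained by substituting terms into a base formula.

**Lemma 6.5** From a formula and a constraint one can compute a stronger constraint and a simple formula that is equivalent to the given one on all admitted sets.

**Proof:** The formula $P(v)$ is equivalent to $P^+(P^-(v))=v$, and Boolean operations are immediate. Consider $\exists y$ followed by a simple formula. Each use of $P^+$ or $P^-$ can be described by naming two consecutive elements of $P\cup\{0\}$ that surround its argument. Splitting according to the order of the named elements gives a disjunction of formulas

$$\exists z_1<\dots<z_k\in P\ \Big[\theta(\bar x,\bar z)\wedge\bigwedge_{i\in I}z_i=P^+(z_{i-1})\Big], \tag{3}$$

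where $\theta$ is a base formula, $z_0=0$ and $I\subseteq\{1,\dots,k\}$. We use induction on $k$, the case $k=0$ being trivial.

Put $\bar w=(z_1,\dots,z_{k-1})$ and $u=z_{k-1}$, and apply Lemma 6.4. Call $z\in P$ *critical* if $[P^-(z),z]$ contains some $t_j(\bar x)$. The critical points are exactly the values of the terms $P^+(t_j(\bar x))$ and $P^+(P^-(t_j(\bar x)))$. List these terms as $\tau_1,\dots,\tau_{2N}$.

Take a witness for (3) in which $z_k$ is least for its $\bar w$. Suppose that $z_k\ne P^+(u)$. Then $z_k$ or $P^-(z_k)$ is critical, since otherwise Lemma 6.4 would make $P^-(z_k)$ a smaller witness. So only two cases are needed.

1) *$z_k$ is the value of a term $\tau$ among the $\tau_l$ and $P^+(\tau_l)$.* Substitute $\tau$ for $z_k$ and require $u<\tau$. If $k\in I$, the last conjunct becomes $u=P^-(\tau)$.

2) *$z_k=P^+(u)$ and this point is not critical.* It is not critical iff $u\ne P^-(\tau_l)$ for all $l$. Under this requirement, Lemma 6.4 lets us replace $z_k$ in $\theta$ by the least element of $X$ above $g(u)$.

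Each case gives a formula of the form (3) with $k-1$ variables, in which terms in $\bar x$ are substituted for additional free variables. The induction hypothesis applies. ■

**Theorem 6.6** Every decidable ordered language of finite VC dimension has a neutral cube.

**Proof:** By Lemma 6.5 and its proof, we can strengthen any constraint so that a given sentence becomes a disjunction of sentences (3). By Lemma 6.3 we can then make each $\theta$ constant on increasing tuples from admitted sets. The sentence now has the same computable truth value on all admitted sets.

At stage $n$ we have points $a_0,\dots,a_{n-1}$ and a constraint $(X,g)$. Strengthen it so that $\psi_n(P\cup F)$ is constant for each $F\subseteq\{a_0,\dots,a_{n-1}\}$, and record the values. Put $a_n=\min X$, and delete from $X$ all numbers up to $g(a_n)$.

Every infinite subset of $\{a_n,a_{n+1},\dots\}$ is admitted by the constraint for which the values at stage $n$ were recorded. So $B=\{a_0,a_2,\dots\}$ and $S=\{a_1,a_3,\dots\}$ form a neutral cube. ■

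## 7 Lifting Separations

In this section $L$ has a neutral cube $(B,S)$, with $S=\{s_0<s_1<\cdots\}$. For $A\subseteq\mathbb N$ put $\Lambda(A)=B\cup\{s_i:i\in A\}$.

### 7.1 A Lifting Lemma with Anomalies

**Lemma 7.1** For every class $\mathcal C$ of computable sets, $\Lambda(\mathcal C)\in\mathrm{QAN}_0(L)$. Moreover, for every standard type $\mathcal I$,

$$\mathcal C\in\mathcal I\iff\Lambda(\mathcal C)\in\mathcal I\iff\Lambda(\mathcal C)\in\mathrm Q\mathcal I(L).$$

**Proof:** Each query about $\Lambda(A)$ can be answered from finitely many of its bits. This proves the first claim. It also lets a passive learner simulate a query learner, which gives the second equivalence.

The sets $A$ and $\Lambda(A)$ are uniformly computable from each other. A program $e$ for $A$ translates into the program that returns $\varphi_e(i)$ at $s_i$ and follows $B$ elsewhere. A program $e$ for $\Lambda(A)$ translates into $i\mapsto\varphi_e(s_i)$. Neither translation adds errors. Both depend only on $e$, so neither adds mindchanges. Apply them to each member of a team. ■

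**Theorem 7.2** Let $L$ have a neutral cube, as every language in Section 3.1 does. Let $\mathcal I,\mathcal J$ be standard types and let $\mathcal C\in\mathcal J-\mathcal I$. Suppose that $\mathcal C$ is a class of sets or that $\mathcal J$ allows no anomalies. Then there is a class of sets in

$$(\mathcal J\cap\mathrm{QAN}_0(L))-\mathrm Q\mathcal I(L).$$

In particular $\mathrm Q\mathcal J(L)-\mathrm Q\mathcal I(L)\neq\emptyset$.

**Proof:** If $\mathcal C$ is a class of sets, take $\Lambda(\mathcal C)$.

Otherwise let $\gamma(f)=\{\langle x,f(x)\rangle:x\in\mathbb N\}$. The objects $f$ and $\gamma(f)$ are uniformly computable from each other, and a correct program for $f$ translates into one for $\gamma(f)$. So $\gamma(\mathcal C)\in\mathcal J$.

Conversely, translate a program $e$ for $\gamma(f)$ into the program that, on input $x$, dovetails to find $y$ with $\varphi_e(\langle x,y\rangle)=1$. This errs at $x$ only if $e$ errs at some $\langle x,y\rangle$. So $\gamma(\mathcal C)\in\mathcal I$ would imply $\mathcal C\in\mathcal I$, even when $\mathcal I$ allows anomalies. Take $\Lambda(\gamma(\mathcal C))$. ■

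### 7.2 Consequences

The next lemma adapts two diagonalizations of Case and Smith [3] to sets.

**Lemma 7.3** For each $a\in\mathbb N$, both $\mathrm{EX}^{a+1}_0-\mathrm{EX}^a$ and $\mathrm{BC}^{a+1}-\mathrm{BC}^a$ contain classes of sets.

**Proof:** a) Take the sets that begin with $1^e0$, where $e$ is a program for the set with at most $a+1$ errors. This class is in $\mathrm{EX}_0^{a+1}$. Given a total learner $M$, use the recursion theorem to define $\varphi_e$ in stages, starting from $\sigma=1^e0$.

Leave the next $a+1$ positions undefined, and set the later ones to $0$ one at a time. Meanwhile search for $v\in\{0,1\}^{a+1}$ and $n$ with $M(\sigma v0^n)\ne M(\sigma)$. If they are found, fill in $v$, extend by zeros through $\sigma v0^n$ if necessary, and begin a new stage with the word defined so far.

If all stages end, then $M$ diverges on $\varphi_e$, which is in the class. If some stage does not end, then all the sets $\sigma v0^\omega$ are in the class and $M$ converges to $M(\sigma)$ on each. For some $v$ this program has at least $a+1$ errors.

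b) Take the sets whose odd positions spell $0^{e_0}10^{e_1}1\cdots$, where almost every $e_i$ is a program for the set with at most $a+1$ errors. This class is in $\mathrm{BC}^{a+1}$. Given $M$, use the operator recursion theorem to define programs $p_0,p_1,\dots$, with $\sigma_1$ empty.

At stage $s\ge1$ let $A_s=\sigma_s((00)^{p_s}01)^\omega$, and let $p_s$ compute longer and longer prefixes of $A_s$. Search for a prefix $\tau$ of $A_s$, properly extending $\sigma_s$, and $a+1$ even positions beyond $\tau$ at which program $M(\tau)$ halts. If the search never ends, then $A_s$ is in the class and $M$ fails on it.

Otherwise take a prefix of $A_s$ that ends with a complete block $(00)^{p_s}01$ and covers these positions and the current domain of $p_s$. Set the $a+1$ bits so that they disagree with program $M(\tau)$, and call the result $\sigma_{s+1}$. Define $p_0$ to agree with $\sigma_{s+1}$, and let $p_s$ copy $p_0$ wherever $p_s$ is still undefined.

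If all stages end, then each $p_s$ computes $\varphi_{p_0}$ with at most $a+1$ errors, so $\varphi_{p_0}$ is in the class. Infinitely many conjectures of $M$ on it have more than $a$ errors. ■

**Corollary 7.4** Let $L$ have a neutral cube, let $a\in\mathbb N$ and let $n\ge1$.

a) $\mathrm{EX}_0^{a+1}\not\subseteq\mathrm{QEX}^a(L)$ and $\mathrm{BC}^{a+1}\not\subseteq\mathrm{QBC}^a(L)$.

b) $\mathrm{BC}\not\subseteq\mathrm{QEX}^*(L)$ and $[1,n+1]\mathrm{EX}\not\subseteq[1,n]\mathrm{QEX}^*(L)$.

c) $[24,49]\mathrm{EX}_0\not\subseteq[2,4]\mathrm{QEX}_0(L)$.

d) $\mathrm{QAN}_0(L)\not\subseteq[1,n]\mathrm{QBC}^a(L)$. In particular $\mathrm{DEC}\notin[1,n]\mathrm{QBC}^a(L)$.

**Proof:** For a), apply Theorem 7.2 to Lemma 7.3. For b) and c), apply it to the same non-inclusions without queries [3,18,6]. For d), recall that $\mathrm{DEC}\notin[1,n]\mathrm{BC}^a$ [5,18], and use the class $\Lambda(\gamma(\mathrm{DEC}))$. ■

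## 8 Do Subset Relations Lift?

Jain, Sharma and Velauthapillai [14] proved that $[3,6]\mathrm{EX}_0=[1,2]\mathrm{EX}_0$. We show that this fails with queries. A query learner can make its conjecture depend on an event never happening. A diagonalization can later withdraw that conjecture by making the event happen.

For a binary word $w$, let $h_w$ replace each bit $b$ by the block $bw$.

**Lemma 8.1** From a query $\psi$ in $[\mathrm{Succ},<]^2$ and words $\tau,w$, one can compute words $\beta,v$ and a truth value such that $\psi$ has this value on $\tau h_w(\beta\alpha)$ whenever $v$ occurs infinitely often in $\alpha$.

**Proof:** By Fact 2.3, compute a deterministic Muller automaton for $\{\alpha:\psi(\tau h_w(\alpha))\}$. Choose $\beta$ leading into a strongly connected component $C$ with no exits. By concatenating one piece for each starting state, obtain a word $v$ that visits all of $C$ from every state of $C$. On $\beta\alpha$, the set of states visited infinitely often is exactly $C$. ■

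**Theorem 8.2** $[3,6]\mathrm{QEX}_0([\mathrm{Succ}])\not\subseteq[1,2]\mathrm{QEX}_0([\mathrm{Succ},<]^2)$.

**Proof:** Define machines $T_1,\dots,T_6$ as follows. On a set beginning with $1^e0$, machine $T_j$ reads the $e$th computably enumerable set as a list of *instructions* $(i,p,\psi)$, where $\psi$ is a query in $[\mathrm{Succ}]$. It asks $\psi$ for each instruction with $i=j$, and outputs $p$ at the first positive answer. Let $\mathcal C$ be the class of computable sets on which at least three of the machines are correct.

Given opponents $M_1,M_2$, we build a member of $\mathcal C$ on which both fail. By the recursion theorem, the construction knows an index $e$ for its list of instructions, and indices for the finitely many programs it defines.

To *assign $p$ to $T_j$ at $\tau$* is to list the instruction $(j,p,\text{“the set begins with }\tau\text{”})$. A program *follows* a growing word if it is defined to agree with that word as it grows. Programs receive no other values.

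To *grow* a word with padding $w$, we append the $h_w$-images of all binary words, one after another. Between these steps we may simulate an opponent. We answer each of its queries by applying Lemma 8.1 to the current word and appending $h_w(\beta)$. Such an answer is true of the final set if only blocks $0w$ and $1w$ are appended afterwards and the word is eventually grown forever.

**Construction**

*Step 1.* Assign $p_1,p_2,p_3$ to $T_1,T_2,T_3$ at $1^e0$. Grow this word with empty padding, with these three programs following, until one of the opponents outputs a program. If neither does, then both fail on the limit set, which is in $\mathcal C$.

Say that $M_1$ outputs $q$ when the word is $\sigma_1$. Let $w$ be $1$ followed by all the words $v$ supplied so far by Lemma 8.1. From now on the padding is $w$. Every set built below extends $\sigma_1$ and contains $w$ infinitely often, so $M_1$ outputs $q$ on it. Fix $k$ such that $0^k$ occurs in no member of $\sigma_1\{0w,1w\}^\omega$.

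*Step 2.* List $(4,p_4,\eta)$ and $(5,p_5,\eta)$, where $\eta$ says that $0^k$ does not occur. Grow $\sigma_1$ with $p_1,p_4,p_5$ following, and simulate $M_2$ from its start. Stop when $\varphi_q(|\sigma_1|)$ halts or $M_2$ outputs a program. If neither happens, then both opponents fail on the limit set, which is in $\mathcal C$.

If $\varphi_q(|\sigma_1|)$ halts first, let $\tau=\sigma_1b$ for a bit $b$ different from its value. Assign a new program $r$ to $T_6$ at $\tau$, and go to Step 4 with $p_2,p_3,r$. Otherwise go to Step 3.

*Step 3.* Here $M_2$ has output $q'$ and the word is $\sigma_2$. For $b=0,1$, assign a new program $r_b$ to $T_6$ at $\sigma_2bw$. Grow $\sigma_20w$ with $p_1,p_4,r_0$ following, and at the same time grow $\sigma_21w$ with $p_2,p_5,r_1$ following. Stop when $\varphi_q(|\sigma_2|)$ halts.

If it never halts, then both limit sets satisfy $\eta$ and belong to $\mathcal C$. The program $q$ is wrong on both, and $q'$ is wrong on at least one. If it halts, choose a bit $b$ different from its value, and let $\tau$ be the current word on branch $b$. Go to Step 4 with $p_{b+1},p_3,r_b$.

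*Step 4.* We now have a word $\tau$ on which $q$ errs, and three programs $p,p',r$ whose defined parts are prefixes of $\tau$. On every extension of $\tau$, these programs are output by three distinct machines other than $T_4$ and $T_5$.

Append $0^k$ to $\tau$. This makes $\eta$ false, so $T_4$ and $T_5$ are free again. Grow the word with $p,p',r$ following, and simulate $M_2$ from its start. If $M_2$ never outputs a program, then both opponents fail on the limit set, which is in $\mathcal C$.

Suppose that $M_2$ outputs $q''$ when the word is $\sigma_3$. Grow $\sigma_30w$ and $\sigma_31w$ forever, with $p$ following the first and $p'$ the second. At each of these two words assign new programs to $T_4$ and $T_5$, and let them follow that branch. Both limit sets are in $\mathcal C$. The program $q$ is wrong on both, and $q''$ is wrong on at least one.

**End of Construction**

In every case both opponents fail on some member of $\mathcal C$. ■

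**Corollary 8.3** If $L$ is $[\mathrm{Succ}]$, $[<]$ or $[\mathrm{Succ},<]^2$, then $[3,6]\mathrm{QEX}_0(L)\not\subseteq[1,2]\mathrm{QEX}_0(L)$. Hence the implication proposed in the last open problem of [11] is false.

**Proof:** Each of these languages defines Succ and is contained in $[\mathrm{Succ},<]^2$. Apply Theorem 8.2 and the equality from [14]. ■

## 9 Open Problems

*Query languages:* We have not treated all decidable languages. Among the ordered ones, a language without a neutral cube must be shallow, have infinite VC dimension, and have no decidable spacious extension. Is there a decidable ordered language without a neutral cube?

*Anomalies:* When $\mathcal J$ allows anomalies, Theorem 7.2 needs a separating class of sets. Does every separation between standard types have such a witness?

*Teams:* For which $a,b,c,d$ is $[a,b]\mathrm{QEX}_0([<])\subseteq[c,d]\mathrm{QEX}_0([<])$? The passive inclusion is necessary by Theorem 7.2, but not sufficient by Corollary 8.3.

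## References

[1] M. Ajtai. $\Sigma^1_1$-formulae on finite structures. *Annals of Pure and Applied Logic*, 24, 1983.

[2] J. Baldwin and M. Benedikt. Stability theory, permutations of indiscernibles, and embedded finite models. *Transactions of the AMS*, 352, 2000.

[3] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25, 1983.

[4] Z. Chatzidakis and A. Pillay. Generic structures and simple theories. *Annals of Pure and Applied Logic*, 95, 1998.

[5] R. Daley. On the error correcting power of pluralism in BC-type inductive inference. *Theoretical Computer Science*, 24, 1983.

[6] R. Daley, B. Kalyanasundaram, and M. Velauthapillai. Breaking the probability 1/2 barrier in FIN-type learning. *Journal of Computer and System Sciences*, 50, 1995.

[7] S. Feferman. Some applications of the notions of forcing and generic sets. *Fundamenta Mathematicae*, 56, 1965.

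[8] M. Furst, J. Saxe, and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory*, 17, 1984.

[9] W. Gasarch and G. Hird. Automata techniques for query inference machines. *Annals of Pure and Applied Logic*, 117, 2002.

[10] W. Gasarch, E. Kinber, M. Pleszkoch, C. Smith, and T. Zeugmann. Learning via queries with teams and anomalies. *Fundamenta Informaticae*, 23, 1995.

[11] W. Gasarch and A. Lee. Inferring answers to queries. *Journal of Computer and System Sciences*, 74, 2008.

[12] W. Gasarch, M. Pleszkoch, and R. Solovay. Learning via queries in $[+,<]$. *Journal of Symbolic Logic*, 57, 1992.

[13] W. Gasarch and C. Smith. Learning via queries. *Journal of the ACM*, 39, 1992.

[14] S. Jain, A. Sharma, and M. Velauthapillai. Finite identification of functions by teams with success ratio 1/2 and above. *Information and Computation*, 121, 1995.

[15] R. MacDowell and E. Specker. Modelle der Arithmetik. In *Infinitistic Methods*. Pergamon, 1961.

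[16] Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[17] A. Semenov. On certain extensions of the arithmetic of addition of natural numbers. *Mathematics of the USSR-Izvestiya*, 15, 1980.

[18] C. Smith. The power of pluralism for automatic program synthesis. *Journal of the ACM*, 29, 1982.

[19] S. Soprunov. There is no maximal decidable expansion of the $\langle\mathbb N,\{<\}\rangle$ structure. arXiv:1911.09059, 2019.

[20] F. Stephan. Learning via queries and oracles. *Annals of Pure and Applied Logic*, 94, 1998.

[21] W. Thomas. Automata on infinite objects. In *Handbook of Theoretical Computer Science*, volume B. Elsevier, 1990.
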